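# Any-to-Any Path Loss Maps from Roadside Units: One Unit for Uniqueness, Θ(η^(−1/2)) for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any-to-any (A2A) path loss maps give the attenuation between arbitrary pairs of locations, and they are usually learned from links whose two ends both move. A roadside unit observes much less, namely its own coverage map, and only on the roads. In this paper, we ask how many such units are needed to learn the A2A map in the tomographic model with Fresnel ellipses at wavelength $\eta$. To that end, we show that the Fresnel ellipses with a common focus become half-planes under an explicit change of variables. If a connected road surrounds the buildings, it follows that a single unit determines the whole A2A map, although no finite number does so in the straight-ray model. Stable recovery takes $\Theta(\eta^{-1/2})$ units. For a ring road of width $W$ around a block of radius $L$, the number is $\Theta(L^{3/2}/(W\sqrt\eta))$. With enough well-placed units, the minimax mean squared error after $t$ samples has order $t^{-3/5}$, as with vehicle-to-vehicle measurements. With too few, it has order $(\log t)^{-3}$ wherever they are placed.

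## I. Introduction

Vehicle-to-vehicle (V2V) applications benefit from knowing the path loss of a link before the link is used. Gutierrez-Estevez, Kasparick, Cavalcante and Stańczak [1] learn this information from measurements between vehicles on the roads of a city. In their model, the shadowing of a link is a weighted sum of a spatial loss field (SLF) over the Fresnel ellipse of the link.

A network operator has easier access to measurements between vehicles and fixed roadside units. The coverage map of a unit depends on two variables, while the A2A map depends on four. This raises a question: *how many coverage maps, observed only on the roads, make an A2A map?* If signals travelled along straight rays, each unit would supply one projection of the buildings, and no finite number would be enough. We show that a positive wavelength changes the answer.

### A. Prior Art

The tomographic shadowing model and its elliptical windows come from [2]–[4]. The algorithms in [1], [5] learn the window together with the SLF. Error bounds for interpolating a single power map are given in [6]. To our knowledge, the question above has not been studied.

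The closest work on the integral transform is by Moon [7]. It treats solid ellipses of fixed eccentricity with both foci on a line, and recovers fields that are even about that line. Moon and Heo [8] reduce a related transform to the Radon transform. Fresnel ellipses instead have a fixed excess path length, and here one focus is fixed. We show that a radial substitution turns their boundaries into Cormack's curves [9] with parameter $1/2$. For straight rays from fixed sources, see [10].

After this reduction we draw on the theory of limited Radon data. Local support theorems are due to Strichartz [11] and Boman and Quinto [12], with a general analytic version in [13]. We need a variant for weighted area integrals, and prove it by the moment method of [11], [14], using a norm of Cauchy–Kovalevskaya type. Our logarithmic upper bound adapts the argument of Caro, Dos Santos Ferreira and Ruiz [15], iterated in the spirit of [16]. The role of visible singularities goes back to Quinto [17], and exponential instability for missing lines is studied in [18].

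### B. Contributions

1. We map all Fresnel ellipses of one transmitter exactly to half-planes (Lemma 1).
2. We prove that one unit determines the A2A map if it stands more than a quarter wavelength from the obstacles (Theorem 1). This covers both window models of [1], and the clearance condition is sharp.
3. For the normalized elliptical model, we give geometric conditions under which the worst-case map error at noise level $\varepsilon$ has exact order $\varepsilon$ or exact order $(\log(1/\varepsilon))^{-3/2}$ (Theorem 2).
4. We find, up to constant factors, the number of units that separates these regimes (Theorem 3), and the minimax learning rate in each (Corollary 1).

### C. Paper structure

Sect. II collects notation and known facts, and Sect. III states the problem. Sect. IV treats a single unit, Sect. V analyzes stability, and Sect. VI evaluates the number of units and the learning rates.

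## II. Mathematical Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$ when convenient, and $u\cdot\omega$ is the real inner product. We write $\hat g(\xi)=\int e^{-iu\cdot\xi}g\,du$, and $\|\cdot\|_r$ for the norm of the Sobolev space $H^r(\mathbb R^2)$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. By an *operator* we mean a classical pseudodifferential operator with compactly supported kernel. We use freely that these are pseudolocal and invariant under changes of coordinates.

**Fact 1** (Radon transform [19]). Let $Xg(\omega,p)$ be the integral of $g$ over the line $u\cdot\omega=p$. Its Fourier transform in $p$ is $\hat g(\sigma\omega)$. The backprojection $h\mapsto\int_{S^1}h(\omega,u\cdot\omega)\,d\omega$ is continuous from $L^2$ to $H^{1/2}_{\rm loc}$.

**Fact 2** (Ellipticity [20], [21]).

(i) Let $K$ be compact, and let $Q_1,\dots,Q_n$ be operators of order $-2$, at least one of which is elliptic at each point of $K\times S^1$. For $f\in H^{-3/2}$ supported in $K$,
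$$\|f\|_{-3/2}\le C\Big(\sum_i\|Q_if\|_{1/2}+\|f\|_{-2}\Big),$$
and $f$ is smooth if all $Q_if$ vanish.

(ii) Let $\Phi(z)=i(z-z_0)\cdot\xi_0-|z-z_0|^2/2$ with $|\xi_0|=1$. Let $f_\tau=\kappa e^{\tau\Phi}$, where $\kappa\in C_c^\infty$ equals $1$ near $z_0$. As $\tau\to\infty$, we have $\|f_\tau\|_0\asymp\tau^{-1/2}$. Moreover, $\|Qf_\tau\|_{1/2}\asymp\tau^{-2}$ for every operator $Q$ of order $-2$ that is elliptic at $(z_0,\xi_0)$.

**Fact 3** (Regression). Suppose that $f$ lies in the unit ball of a separable Hilbert space. We observe $t$ i.i.d. pairs $(\varphi,\langle\varphi,f\rangle+\text{noise})$, with bounded $\varphi$ and independent centered Gaussian noise of fixed positive variance. Consider the mean squared prediction error.

(i) If the eigenvalues of $\mathbb E[\varphi\otimes\varphi]$ are $\asymp k^{-b}$ with $b>1$, the minimax error is $\asymp t^{-b/(b+1)}$. This is the regression theorem of [22] for an ellipsoid, whose metric entropy is $\asymp\varepsilon^{-2/b}$.

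(ii) Averaged projected stochastic gradient descent stays in the unit ball and has error $O(t^{-1/2})$ [23].

## III. System Model and Problem Statement

Let $\eta$ be the wavelength and put $q=\eta/4$. The *zone* of the link $(x,y)$ is the open ellipse
$$E(x,y)=\{z:\ |z-x|+|z-y|<|x-y|+2q\},$$
and its boundary is the *rim*. We use the continuous form of the pixel model in [1]. An SLF $f$ produces the shadowing
$$s_f(x,y)=\int_{E(x,y)}w(\phi_1,\phi_2)f(z)\,dz,\qquad \phi_1=|x-y|,\quad\phi_2=|z-x|+|z-y|.$$
The window $w$ is known, measurable, and bounded when $\phi_1$ ranges over a compact subset of $(0,\infty)$. Path loss is $s_f$ plus a known function of distance, so we call $s_f$ the A2A map.

**Definition 1** (Regular rim). A window has a regular rim if, near each point $(d,d+2q)$ with $d>0$, it has the form $(\phi_1+2q-\phi_2)^\gamma A(\phi_1,\phi_2)$, where $\gamma\ge0$ and $A$ is real analytic and nowhere zero.

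This places no condition on the window away from the rim. The normalized elliptical model $w=\phi_1^{-1/2}$ and the inverse area elliptical model in [1] both qualify, with $\gamma=0$.

The SLF is supported in a compact set $K$ with nonempty interior. The road $\mathcal R$ is a bounded, connected, open set.

**Assumption 1.** The road surrounds $K$: every half-line that starts in $K$ meets $\mathcal R$.

**Assumption 2.** The distance $\delta=\operatorname{dist}(K,\mathcal R)$ exceeds $q$.

Units stand at $a_1,\dots,a_N\in\mathcal R$ and observe $s_f(a_j,\cdot)$ on $\mathcal R$. We want $s_f$ on $\mathcal A\times\mathcal A$, where $\mathcal A\supseteq\mathcal R$ is any bounded open set. Define
$$D(f)^2=\sum_{j=1}^N\|s_f(a_j,\cdot)\|^2_{L^2(\mathcal R)},\qquad M(f)=\|s_f\|_{L^2(\mathcal A\times\mathcal A)},$$
$$\Omega(\varepsilon)=\sup\{M(f):\ f\in L^2(K),\ \|f\|_0\le1,\ D(f)\le\varepsilon\}.$$
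Up to a factor of two, $\Omega(\varepsilon)$ is the best worst-case map error attainable from data of accuracy $\varepsilon$. We ask how large $N$ must be for $\Omega(0)=0$, and how large for $\Omega(\varepsilon)=O(\varepsilon)$.

## IV. Path Loss Maps from One Unit

### A. Straightening the zones

Place the unit at the origin. For $|u|>1$, $|\omega|=1$ and $p>1$, define, with complex squares,
$$Z(u)=\frac{q\,u^2}{|u|^2-1},\qquad Y(\omega,p)=\frac{q\,\omega^2}{p^2-1}.$$
These are analytic two-sheeted coverings of $\{|z|>q\}$ and $\{y\ne0\}$. They identify $u$ with $-u$ and $\omega$ with $-\omega$.

**Lemma 1.** Let $z=Z(u)$, $y=Y(\omega,p)$, $r=|z|$ and $d=|y|$. For the link $(0,y)$,
$$\phi_1+2q-\phi_2=\frac{4d\,(r-q)}{d+2q-r+|z-y|}\,\big((u\cdot\omega)^2-p^2\big).\tag{1}$$
In particular, $Z$ maps the half-plane $\{u\cdot\omega>p\}$ bijectively onto $E(0,y)\cap\{|z|>q\}$.

*Proof.* Let $\theta=\arg z-\arg y$. The law of cosines gives
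$$(d+2q-r)^2-|z-y|^2=4\big[rd\cos^2(\theta/2)-(r-q)(d+q)\big].$$
By definition, $r=(r-q)|u|^2$, $d+q=dp^2$ and $|u|^2\cos^2(\theta/2)=(u\cdot\omega)^2$. Hence the right side equals $4d(r-q)((u\cdot\omega)^2-p^2)$. Factoring the left side gives (1), whose denominator is at least $2q$ by the triangle inequality.

Thus $z\in E(0,y)$ if and only if $|u\cdot\omega|>p$. In that case exactly one of $\pm u$ lies in the half-plane. ∎

Suppose that $0\in\mathcal R$ and $\operatorname{dist}(0,K)>q$. We put
$$g=|\det DZ|\,(f\circ Z),\qquad K'=Z^{-1}(K),\qquad\Lambda=Y^{-1}(\mathcal R\setminus\{0\}).$$
The set $K'$ is compact. The set $\Lambda$ is open and contains all $(\omega,p)$ with $p$ large. It is also connected: any point of $\mathcal R\setminus\{0\}$ can be joined within this set to a small punctured disc about $0$, and the path lifts.

We will use the following consequence twice. Let $\Sigma\neq\emptyset$ be compact, with support function $H(\omega)=\max_{u\in\Sigma}u\cdot\omega$. The intermediate value theorem applied to $p-H(\omega)$ gives:

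**(S)** If a half-plane $\{u\cdot\omega>p\}$ with $(\omega,p)\in\Lambda$ meets $\Sigma$, then $(\omega_0,H(\omega_0))\in\Lambda$ for some $\omega_0$.

### B. Uniqueness

The next lemma handles the first contact of a half-plane with the support. We read $\lambda_+^0$ as the indicator of $\lambda>0$.

**Lemma 2.** Let $h\in L^1(\mathbb R^2)$ be supported in $\{x_2\ge x_1^2\}$, let $\gamma\ge0$, and let $A$ be analytic near $0\in\mathbb R^4$ with $A(0)\ne0$. Suppose that
$$\int A(\xi,b,x)\,(b+\xi x_1-x_2)_+^\gamma\,h(x)\,dx=0$$
for all $(\xi,b)$ near $0\in\mathbb R^2$. Then $h=0$ a.e. near the origin.

*Proof.* Put $b=t-\xi^2$ and $\lambda=t-\xi^2+\xi x_1-x_2$. Where the integrand is nonzero,
$$t\ge\lambda+(\xi^2+x_1^2)/2.$$
For $0\le t\le\epsilon^2$, only $|\xi|,|x_1|\le2\epsilon$ and $0\le\lambda\le\epsilon^2$ therefore contribute. Define the continuous functions
$$m_{k,l}(\xi,t)=\int x_1^k\lambda_+^{\gamma+l}h\,dx.$$
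Expand $A=\sum a_{ijkl}\,\xi^it^jx_1^k\lambda^l$. For small $\epsilon$, the hypothesis becomes the uniformly convergent identity
$$\sum a_{ijkl}\,\xi^it^jm_{k,l}=0\qquad(0\le t\le\epsilon^2).\tag{2}$$

Let $\rho(t)=2\epsilon+t/\epsilon$. For bounded functions supported in $|\xi|\le2\epsilon$, the quantity
$$[m]=\sup_{n\ge0,\ 0\le t\le\epsilon^2}\rho(t)^{-n}\Big|\int\xi^nm(\xi,t)\,d\xi\Big|$$
is finite. Let $I$ denote integration in $t$ from $0$. Since $\rho$ is increasing and at most $3\epsilon$,
$$[\xi m]\le3\epsilon[m],\qquad[tm]\le\epsilon^2[m],\qquad[I^lm]\le\epsilon^{2l}[m]/l!.$$
Integration by parts and $n\int_0^t\rho^{n-1}\le\epsilon\rho(t)^n$ also give $[\partial_\xi Im_{k,0}]\le\epsilon[m_{k,0}]$.

Since $\partial_t\lambda=1$ and $\partial_\xi\lambda=x_1-2\xi$, we have
$$m_{k,l}=(\gamma+1)\cdots(\gamma+l)\,I^lm_{k,0},\qquad m_{k+1,0}=\partial_\xi Im_{k,0}+2\xi m_{k,0}.$$
Hence
$$[m_{k,l}]\le(7\epsilon)^k\big((\gamma+1)\epsilon^2\big)^l[m_{0,0}].$$
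Isolating the first term of (2) yields $|A(0)|\,[m_{0,0}]\le C\epsilon[m_{0,0}]$, with $C$ independent of small $\epsilon$. For small $\epsilon$, all $[m_{k,0}]$ thus vanish, and $m_{k,0}=0$ by the Weierstrass theorem.

Now set $\xi=0$. Injectivity of fractional integration gives $\int x_1^kh\,dx_1=0$ for all $k$ and a.e. $x_2<\epsilon^2$. The Weierstrass theorem then gives $h=0$ there. ∎

**Theorem 1.** Let $w$ have a regular rim, let $a\in\mathcal R$ satisfy $\operatorname{dist}(a,K)>\eta/4$, and let $f\in L^1(K)$. The following statements hold.

(i) The coverage map $s_f(a,\cdot)$ vanishes on $\mathcal R\setminus\{a\}$ if and only if $f=0$ a.e. on $\bigcup_{y\in\mathcal R}E(a,y)$.

(ii) Under Assumption 1, this coverage map determines $f$, and hence $s_f(x,y)$ for all $x\ne y$.

*Proof.* (i) Only the forward implication needs proof. Take $a=0$ and $\Sigma=\operatorname{supp}g$, and suppose that a half-plane from $\Lambda$ meets $\Sigma$. Choose $\omega_0$ by (S).

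Let $u_n\in\Sigma$ be farthest from $-n\omega_0$, and let $\omega_n$ be the direction of $u_n+n\omega_0$. Then $\Sigma$ lies in a disc whose boundary passes through $u_n$ with outer normal $\omega_n$, so $H(\omega_n)=u_n\cdot\omega_n$. Since $\omega_n\to\omega_0$, we can fix $n$ with $(\omega_n,H(\omega_n))\in\Lambda$.

In suitable affine coordinates centered at $u_n$, the disc lies in $\{x_2\ge x_1^2\}$, and the nearby half-planes are $\{x_2<b+\xi x_1\}$. They meet $\Sigma$ only near $u_n$. The point $Z(u_n)$ lies on the rim and so is not a focus. By (1), $\phi_1+2q-\phi_2$ is therefore a positive analytic multiple of $b+\xi x_1-x_2$ there.

By Definition 1, the data now have the form in Lemma 2. Hence $g=0$ near $u_n$, contradicting $u_n\in\Sigma$. Thus $g$ vanishes on all the half-planes, and Lemma 1 gives the claim.

(ii) For $z\in K$, the half-line from $z$ in direction $z-a$ meets $\mathcal R$ at some $y$. Then $z\in[a,y]\subset E(a,y)$. The zones therefore cover $K$, and we apply (i) to the difference of two fields. ∎

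### C. Sharpness

*The clearance cannot be reduced to $\operatorname{dist}(a,K)\ge\eta/4$ in (i).* In polar coordinates about $a=0$, let
$$f=r^{-3}(1-q/r)^{l-2}\cos l\theta\quad(r>q),\qquad f=0\quad(r\le q),$$
with an integer $l\ge2$. Cut $f$ off outside a large disc that contains all measured zones. By Lemma 1, a zone is given by $1-q/r<p^{-2}\cos^2((\theta-\arg y)/2)$. The integral of $f$ over it is
$$\frac{p^{2-2l}}{q(l-1)}\int_0^{2\pi}\cos l\theta\,\cos^{2l-2}\frac{\theta-\arg y}{2}\,d\theta=0,$$
because the second factor is a trigonometric polynomial of degree $l-1$. In the normalized elliptical model the unit thus sees nothing, although short links far out along $\theta=0$ have positive shadowing.

*The wavelength must be positive.* Suppose that shadowing is an integral along the segment. The expression $V_j=(z-a_j)\cdot\nabla+1$ acts as $\psi\mapsto\partial_r(r\psi)$ on rays from $a_j$. The Weyl algebra is an Ore domain, so there is a nonzero differential expression $P$ with $P=V_jP_j$ for all $j$. Choose $\psi\in C_c^\infty(\operatorname{int}K)$ with $f=P\psi\neq0$. This field is invisible to all $N$ units (compare [10]).

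## V. Stability Analysis

From now on, $w=\phi_1^{-1/2}$ and both assumptions hold. Constants in this section may depend on $\eta$, the geometry and the units. We first describe which edges a unit can see, then prove two analytic lemmata, and finally determine $\Omega$.

**Definition 2** (Visible and hidden elements). An element $(z,\xi)\in K\times S^1$ is *visible* from $x\in\mathcal R$ if, for some $y\in\mathcal R$, the rim of $E(x,y)$ passes through $z$ with normal $\pm\xi$. It is *hidden* from $x$ if this holds for no $y\in\overline{\mathcal R}$.

**Lemma 3.** Let $r_1=|z-x|$, $e=(z-x)/r_1$, $\sin\alpha=|e\cdot\xi|$ and $e'=e-2(e\cdot\xi)\xi$. For $y\in\overline{\mathcal R}$, the rim of $E(x,y)$ passes through $z$ with normal $\pm\xi$ if and only if $y=z+r_2e'$, where $r_2>0$ and
$$\sin^2\alpha=\frac{q\,(r_1+r_2-q)}{r_1r_2}.\tag{3}$$
Moreover, visibility is an open condition on $(x,z,\xi)$.

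*Proof.* Put $r_2=|y-z|$. At a rim point, the normal is the nonzero vector $e-(y-z)/r_2$. It is parallel to $\xi$ exactly when $y=z+r_2e'$. For such $y$,
$$|x-y|^2=(r_1+r_2)^2-4r_1r_2\sin^2\alpha,$$
so the rim equation $|x-y|=r_1+r_2-2q$ is equivalent to (3). Solving (3) gives $r_2=q(r_1-q)/(r_1\sin^2\alpha-q)$. Thus $y$ depends continuously on $(x,z,\xi)$, which proves openness. ∎

For a unit at the origin, Lemma 1 gives
$$S(\omega,p):=\int_{u\cdot\omega>p}g\,du=|y|^{1/2}s_f(0,y)\quad\text{at }y=Y(\omega,p),\qquad\partial_pS=-Xg.$$
The integral defines $S$ for all real $p$. On $\Lambda$, the variable $p$ is bounded away from $1$, and $S=0$ for $p>\max_{K'}|u|$. Changing variables therefore gives, for every fixed $r$,
$$\|S\|_{L^2(\Lambda)}\asymp\|s_f(0,\cdot)\|_{L^2(\mathcal R)},\qquad\|g\|_r\asymp\|f\|_r.\tag{4}$$

**Lemma 4.** The following statements hold for $f\in L^2(K)$.

(i) $M(f)+D(f)\le C\|f\|_{-3/2}$.

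(ii) If $(z_0,\xi_0)$ is visible from $x$, there is an operator $Q$ of order $-2$, independent of $f$ and elliptic at $(z_0,\xi_0)$, with $\|Qf\|_{1/2}\le C\|s_f(x,\cdot)\|_{L^2(\mathcal R)}$.

*Proof.* (i) For fixed $v=y-x$, the shadowing is $|v|^{-1/2}$ times the convolution of $f$ with the indicator of an ellipse. The semi-axes lie between $q$ and $q+\operatorname{diam}\mathcal A$. The Fourier transform of the indicator is thus uniformly $O((1+|\xi|)^{-3/2})$, as for a disc. Since $|v|^{-1}$ is locally integrable, Plancherel's theorem bounds $M(f)$.

Next take an even cutoff $\kappa_0$ equal to $1$ near $0$. By Fact 1,
$$S(\omega,p)=\frac i{2\pi}\int e^{i\sigma p}\,\frac{1-\kappa_0(\sigma)}{\sigma}\,\hat g(\sigma\omega)\,d\sigma+S_0(\omega,p),\tag{5}$$
where $g\mapsto S_0$ has a smooth kernel. Plancherel's theorem, polar coordinates and (4) bound $D(f)$.

(ii) Take $x=0$. By Lemma 1, there are $(\omega_0,p_0)\in\Lambda$ and $u_0$ with $Z(u_0)=z_0$, $u_0\cdot\omega_0=p_0$ and $DZ(u_0)^\top\xi_0$ parallel to $\omega_0$. Choose $\chi\in C_c^\infty(\Lambda)$ with $\chi(\omega_0,p_0)=1$, and let $Pg$ be the backprojection of $\chi S$. By (5), $P$ is pseudodifferential with principal symbol
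$$2\pi i\,\big[\chi(\omega,u\cdot\omega)-\chi(-\omega,-u\cdot\omega)\big]\,|\xi|^{-2},\qquad\omega=\xi/|\xi|.$$
Since $p>1$ on $\Lambda$, this symbol is nonzero at $(u_0,\pm\omega_0)$. Cut $Pg$ off near $u_0$ and transport it by $Z$. This defines $Qf$, and the estimate follows from Fact 1 and (4). ∎

**Lemma 5.** If $f\in L^2(K)$, $\|f\|_0\le1$ and $\|s_f(a_1,\cdot)\|_{L^2(\mathcal R)}\le\varepsilon\le1/2$, then
$$\|f\|_{-3/2}\le C(\log(1/\varepsilon))^{-3/2}.$$

*Proof.* We repeat the sweep of Theorem 1 with a quantitative notion of support. Steps 1 and 3 follow [15, Proposition 2.3 and Lemma 2.6].

Take $a_1=0$. We consider real $g\in L^2(K')$ with $\|g\|_0\le1$. For $\tau\ge1$ and $\zeta\in\mathbb C^2$, put
$$G_\tau(\zeta)=\int e^{-\tau(\zeta-u)^2/2}g(u)\,du,$$
where in this proof $\zeta^2=\zeta_1^2+\zeta_2^2$. Call a point of $\mathbb R^2$ *quiet* if it has a real neighborhood $V$ and constants $B,C,c$ such that, for all such $g$ and $\tau$,
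$$\|S\|_{L^2(\Lambda)}\le e^{-B\tau}\quad\Longrightarrow\quad|G_\tau|\le Ce^{-c\tau}\ \text{on }V.$$
All estimates below are made under the hypothesis on the left, with $B$ large enough.

The points that are not quiet form a compact set $\Sigma\subset K'$. If a closed set $F$ misses $\Sigma$, compactness and Gaussian decay give
$$|G_\tau(x)|\le Ce^{-c\tau(1+|x|^2)}\qquad(x\in F).\tag{6}$$

Suppose that $\Sigma\neq\emptyset$. The half-planes from $\Lambda$ cover $K'$ by Assumption 1. By (S), there are $(\omega_0,p_0)\in\Lambda$ and $u_0\in\Sigma$ such that $u_0\cdot\omega_0=p_0$ and every point of $\{u\cdot\omega_0>p_0\}$ is quiet. We show that $u_0$ is quiet, which is a contradiction.

*Step 1: there is $c_0>0$ such that $|G_\tau|\le Ce^{\tau(1/2-c_0)}$ near $u_0\pm i\omega_0$.* Since $g$ is real, it suffices to treat $\zeta=x-i\nu$ with $(x,\nu)$ near $(u_0,\omega_0)$. Choose an interval $J$ centered at $p_0$ and a short arc $\Gamma$ about $\omega_0$ with $\Gamma\times J\subset\Lambda$. Shrink $\Gamma$ so that $\omega\cdot x$ stays in the middle half of $J$ for $\omega\in\Gamma$. We have
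$$G_\tau(\zeta)=\frac1{2\pi\tau}\int e^{i\xi\cdot\zeta-|\xi|^2/(2\tau)}\,\hat g(\xi)\,d\xi.$$
Here $|\hat g|\le C$, and the exponential has modulus $\exp(\tau|\nu|^2/2-|\xi-\tau\nu|^2/(2\tau))$. Frequencies outside the cone over $\Gamma$, including the opposite cone, thus contribute $O(e^{\tau(|\nu|^2/2-c)})$. Up to this error, Fact 1 shows that $G_\tau(\zeta)$ equals
$$\frac1{2\pi\tau}\int_\Gamma\int_{\mathbb R}\sigma e^{i\sigma\omega\cdot\zeta-\sigma^2/(2\tau)}\hat g(\sigma\omega)\,d\sigma\,d\omega=\frac{i}{\sqrt{2\pi\tau}}\int_\Gamma\int_{\mathbb R}\partial_p^2\big[e^{-\tau(\omega\cdot\zeta-p)^2/2}\big]S\,dp\,d\omega.$$
The last Gaussian has modulus at most $\exp(\tau|\nu|^2/2-\tau(\omega\cdot x-p)^2/2)$. For $p\in J$, the data are exponentially small. For $p\notin J$, we have $|S|\le C$ and $|\omega\cdot x-p|\ge c$. Both parts are $O(e^{\tau(|\nu|^2/2-c)})$, which proves the claim.

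*Step 2: a one-sided bound.* Fix $\vartheta\in(0,1)$. For real $x$ with $|x-u_0|\le\vartheta$ and $v\in\mathbb C$ with $|\operatorname{Re}v|,|\operatorname{Im}v|\le1$, we claim that
$$|G_\tau(x+v\omega_0)|\le C_\vartheta\exp\Big(\tau\big[\tfrac12(\operatorname{Im}v)^2-\tfrac12(\operatorname{Re}v)_+^2+3\vartheta\big]\Big).\tag{7}$$
Let $n\ge1+1/\vartheta$ and $\tau'=n\tau/(n-1)$, so that $\tau\le\tau'\le(1+\vartheta)\tau$. Convolution of Gaussians gives
$$G_\tau(\zeta)=\frac{\tau'+n\tau}{2\pi}\int e^{-\tau'(\zeta-x')^2/2}\,G_{n\tau}(x')\,dx'.$$
By (6), the set $F=\{x'\cdot\omega_0\ge p_0+\vartheta\}$ contributes at most $Cn\tau e^{\tau-cn\tau}$. This is $O(e^{-\tau})$ for a large fixed $n$. Outside $F$, the Gaussian has modulus at most
$$\exp\big(\tau'[(\operatorname{Im}v)^2-(\operatorname{Re}v-2\vartheta)_+^2]/2\big).$$
Since $\|G_{n\tau}\|_{L^1}\le C/(n\tau)$, we obtain (7).

*Step 3: the maximum principle.* Consider the entire function $U(v)=e^{\tau v^2/2}G_\tau(x+v\omega_0)$. By Step 1, there are $c_1>0$ and $\rho\in(0,1)$, independent of small $\vartheta$, such that $|U|\le Ce^{-c_1\tau}$ for $\operatorname{Im}v=\pm1$ and $|\operatorname{Re}v|\le\rho$.

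Let $0<\beta<\rho$. On the boundary of the rectangle $-\beta\le\operatorname{Re}v\le\rho-\beta$, $|\operatorname{Im}v|\le1$, this bound and (7) give
$$\frac1\tau\log\frac{|U(v)|}{C_\vartheta}\le\frac{\beta^2}2+3\vartheta-c_1\sin\frac{\pi(\operatorname{Re}v+\beta)}\rho\,\frac{\cosh(\pi\operatorname{Im}v/\rho)}{\cosh(\pi/\rho)}.$$
The left side is subharmonic and the right side is harmonic, so the inequality holds at $v=0$. There the right side is negative if first $\beta$ and then $\vartheta$ are chosen small. Hence $u_0$ is quiet, and we conclude that $\Sigma=\emptyset$.

*Step 4: conclusion.* Now (6) gives $\|G_\tau\|_0\le Ce^{-c\tau}$. Since $\hat G_\tau=(2\pi/\tau)e^{-|\xi|^2/(2\tau)}\hat g$, the $L^2$ norm of $\hat g$ on $\{|\xi|\le\sqrt c\,\tau\}$ is $O(\tau e^{-c\tau/2})$. The remaining frequencies contribute $O(\tau^{-3/2})$ to $\|g\|_{-3/2}$. Taking $\tau$ to be a small multiple of $\log(1/\varepsilon)$ and using (4) proves the lemma. ∎

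We can now determine the worst-case error.

**Theorem 2.** For any $N\ge1$ and any placement of the units, the following statements hold as $\varepsilon\to0$.

(i) $\Omega(\varepsilon)\le C(\log(1/\varepsilon))^{-3/2}$.

(ii) If every element of $K\times S^1$ is visible from some unit, then $D(f)\asymp M(f)\asymp\|f\|_{-3/2}$ on $L^2(K)$. In particular, $\Omega(\varepsilon)\asymp\varepsilon$.

(iii) Suppose that an element $(z_0,\xi_0)$ with $z_0\in\operatorname{int}K$ is hidden from all units but visible from some point of $\mathcal R$. Then $\Omega(\varepsilon)\asymp(\log(1/\varepsilon))^{-3/2}$.

*Proof.* (i) Combine Lemma 4(i) and Lemma 5.

(ii) By compactness, Lemma 4(ii) and Fact 2(i),
$$\|f\|_{-3/2}\le C\big(D(f)+\|f\|_{-2}\big).\tag{8}$$
If the last term could not be dropped, there would be $f_n\in L^2(K)$ with $\|f_n\|_{-3/2}=1$ and $D(f_n)\to0$. By Rellich's theorem and (8), a subsequence converges in $H^{-3/2}$ to some $f\ne0$ supported in $K$. All $Q_if$ vanish, so $f$ is smooth. Lemma 4(i) gives $D(f)=0$, contradicting Theorem 1. Hence $D(f)\asymp\|f\|_{-3/2}$.

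It remains to bound $M$ from below. By Lemma 3 and compactness, all elements stay visible when the units are translated by any $b$ in a small closed disc. Let $D_b$ be the corresponding data norm. The closed sets
$$\{b:\ \|f\|_{-3/2}\le nD_b(f)\text{ for all }f\in L^2(K)\},\qquad n\in\mathbb N,$$
cover this disc, so one of them has positive area. Integrating $D_b(f)^2$ over it gives $c\|f\|^2_{-3/2}\le NM(f)^2$.

(iii) Take $f_\tau$ from Fact 2(ii), with $\kappa$ supported in $\operatorname{int}K$. The element is visible from an open set of points $x\in\mathcal R$. For each of them, Lemma 4(ii) gives
$$\liminf_{\tau\to\infty}\tau^2\|s_{f_\tau}(x,\cdot)\|_{L^2(\mathcal R)}>0.$$
By Fatou's lemma, $M(f_\tau)\ge c\tau^{-2}$ for large $\tau$.

We claim that $\int_{E(a_j,y)}f_\tau=O(e^{-c\tau})$ uniformly in $y\in\overline{\mathcal R}$. Dropping $\kappa$ changes the integral by such an amount. By compactness, it suffices to work near a fixed $y_0$.

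If $z_0$ is not on the rim of $E(a_j,y_0)$, the integral is within $O(e^{-c\tau})$ of either $0$ or $\int_{\mathbb R^2}e^{\tau\Phi}=(2\pi/\tau)e^{-\tau/2}$.

If $z_0$ is on the rim, write $E(a_j,y)=z_c+T\mathbb D$, where $\mathbb D$ is the unit disc and $z_c,T$ depend continuously on $y$. Let $R_\theta$ be the rotation matrix. The integral
$$\int_{\mathbb D}e^{\tau\Phi(z_c+TR_\theta u)}\,du$$
is constant for real $\theta$. With $\Phi$ extended as a polynomial, it is entire in $\theta$, so we may take $\theta=i\epsilon$. Put $z=z_c+Tu$ and $V(z)=TR_{\pi/2}T^{-1}(z-z_c)$. The real part of the phase is then
$$-\epsilon V(z)\cdot\xi_0-\tfrac12|z-z_0|^2+O(\epsilon^2)\le-\epsilon V(z_0)\cdot\xi_0+O(\epsilon^2).$$
For $y=y_0$, the vector $V(z_0)$ is a nonzero tangent to the rim. Since the element is hidden, $V(z_0)\cdot\xi_0\ne0$. A small $\epsilon$ of the right sign makes the bound negative, uniformly for $y$ near $y_0$. This proves the claim.

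Thus $f_\tau/\|f_\tau\|_0$ has $D\le Ce^{-c\tau}$ and $M\ge c\tau^{-3/2}$, and so does its real or imaginary part. Taking $\tau$ to be a large multiple of $\log(1/\varepsilon)$ gives the lower bound that matches (i). ∎

## VI. Evaluation of the Number of Units

### A. The stability threshold

Call a placement *stable* if it satisfies the hypothesis of Theorem 2(ii), and *logarithmic* if it satisfies that of Theorem 2(iii).

**Theorem 3.** The following statements hold.

(i) Fix $K$ and $\mathcal R$. There are $\eta_0,C>0$ such that, for $\eta\le\eta_0$, every placement with $1\le N<\sqrt{2\delta/\eta}$ is logarithmic, and some placement with $N\le C\eta^{-1/2}$ is stable.

(ii) Let $K=\{|z|\le L\}$ and $\mathcal R=\{2L<|y|<2L+W\}$, with $0<W\le L$. Put
$$N_0=\frac{L^{3/2}}{W\sqrt\eta}.$$
There are absolute constants $c,C>0$ such that, for $\eta\le cL$, every placement with $1\le N\le cN_0$ is logarithmic, while $N\ge CN_0$ equally spaced units on the middle circle of the road are stable.

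*Proof.* In both parts, the stable placement shows that every element is visible from some road point. To show that a placement is logarithmic, it is then enough to find a hidden element over an interior point.

(i) Equation (3) implies $\sin^2\alpha\le2q/\delta=\eta/(2\delta)$. At a given $z$, the tangent directions not hidden from one unit therefore lie in an arc of length at most $\pi\sqrt{\eta/(2\delta)}$. The unoriented directions have total length $\pi$. Fewer than $\sqrt{2\delta/\eta}$ units thus leave one hidden.

For the construction, fix $z_0\in K$ and a unit tangent direction $t_0$. By Assumption 1, there are road points $x_0=z_0-\bar r_1t_0$ and $y_0=z_0+\bar r_2t_0$ with $\bar r_1,\bar r_2>0$. Choose $\rho$ such that the disc of radius $2\rho$ about $y_0$ lies in $\mathcal R$. Consider the range of
$$r_2\longmapsto\sqrt{(r_1+r_2-q)/(r_1r_2)},\qquad|r_2-\bar r_2|\le\rho.$$
This function is strictly decreasing at $(r_1,q)=(\bar r_1,0)$. Its range therefore contains a fixed nondegenerate compact interval $J\subset(0,\infty)$ for all nearby $(r_1,q)$.

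Place units at spacing $c\sqrt q$ on a short road segment through $x_0$ perpendicular to $t_0$. Let $(z,t)$ lie in a small neighborhood of $(z_0,t_0)$, chosen independently of $q$. As $x$ runs along the segment, the signed sine of the angle between $t$ and $z-x$ vanishes in the middle half. Its derivative is bounded above and away from zero in modulus. For small $c$ and $q$, some unit therefore has $\sin\alpha\in\sqrt q\,J$.

Then (3) has a solution with $|r_2-\bar r_2|\le\rho$. Since $\alpha=O(\sqrt q)$, the point $z+r_2e'$ lies within $2\rho$ of $y_0$. The element with tangent $t$ at $z$ is thus visible. Finitely many such neighborhoods cover $K\times S^1$, and each uses $O(q^{-1/2})$ units.

(ii) Rescale so that $L=1$. Fix $z\in K$ and $x\in\mathcal R$, so that $r_1\in[1,4]$. For $r\in[1/2,5]$, define the acute angle $\alpha(r)$ by (3) with $r_2=r$. For small $q$, differentiation gives $\alpha\asymp\sqrt q$ and $-\alpha'\asymp\sqrt q$. The two tangent directions and their receivers are
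$$t_\pm(r)=\exp(\pm i\alpha)\,\frac{z-x}{r_1},\qquad y_\pm(r)=z+r\exp(\pm2i\alpha)\,\frac{z-x}{r_1}.$$

Where $|y_\pm|\ge3/2$, the cosine of the angle between $y_\pm$ and $y_\pm-z$ is at least $\sqrt5/3$. Hence $\partial_r|y_\pm|\in[1/2,2]$ there. Also $|y_\pm(1/2)|\le3/2$ and $|y_\pm(5)|\ge4$. For each sign, the values of $r$ with $y_\pm\in\overline{\mathcal R}$ thus form an interval of length at most $2W$. The directions not hidden from $x$ fill two arcs of length $O(W\sqrt q)$, so $cN_0$ units leave one hidden.

Now put $x=(2+W/2)\exp(i\theta)$, and let $r(\theta)$ solve $|y_+|=2+W/2$. By the implicit function theorem, the direction $t(\theta)=t_+(r(\theta))$ is Lipschitz in $\theta$ with an absolute constant. It winds once around the circle, because it stays within $O(\sqrt q)$ of $(z-x)/r_1$.

Every $r$ with $|r-r(\theta)|<W/4$ gives a receiver on the road. All directions within $cW\sqrt q$ of $t(\theta)$ are therefore visible from $x$. Equally spaced angles whose gap is a small multiple of $W\sqrt q$ make every direction visible, for every $z\in K$. ∎

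### B. Learning rates

Suppose that each of $t$ independent samples picks a unit and a road position uniformly at random. It reports them together with their shadowing plus Gaussian noise of fixed positive variance. Define the minimax error
$$\mathcal E_t=\inf_{\hat s}\ \sup_{f\in L^2(K),\ \|f\|_0\le1}\mathbb E\,\|\hat s-s_f\|^2_{L^2(\mathcal A\times\mathcal A)}.$$

**Corollary 1.** The following statements hold.

(i) For a stable placement, $\mathcal E_t\asymp t^{-3/5}$. This is also the minimax rate when both ends of each link are drawn uniformly from $\mathcal R$.

(ii) For a logarithmic placement, $\mathcal E_t\asymp(\log t)^{-3}$.

*Proof.* Each sample is a linear measurement with feature $|x-y|^{-1/2}\mathbf 1_{E(x,y)\cap K}$. These features are bounded in $L^2$, since they vanish for $|x-y|<\delta-q$.

(i) Apply Theorem 2(ii), both as stated and with $\mathcal A=\mathcal R$. The prediction norms of both sampling schemes and the map norm are all equivalent to $\|f\|_{-3/2}$. Since $K$ lies between two discs, the form $\|f\|^2_{-3/2}$ on $L^2(K)$ has eigenvalues $\asymp k^{-3/2}$. Fact 3(i) with $b=3/2$ gives the rate. It transfers between these norms, because projecting an estimate onto the convex model class does not increase its error.

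(ii) Fact 3(ii) gives an online estimate $\hat f$ in the unit ball with $\mathbb E\,D(\hat f-f)^2\le Ct^{-1/2}$. Markov's inequality and Theorem 2(i) yield
$$\mathbb E\,M(\hat f-f)^2\le4\,\Omega(t^{-1/8})^2+Ct^{-1/4}\le C(\log t)^{-3}.$$
Conversely, if $D(f)\le t^{-1/2}$, the laws of the samples under $f$ and $-f$ have bounded Kullback–Leibler divergence. Le Cam's two-point bound gives $\mathcal E_t\ge c\,\Omega(t^{-1/2})^2$, and Theorem 2(iii) completes the proof. ∎

## VII. Conclusions

We have determined how many coverage maps, observed on the roads, are needed to recover an A2A path loss map. One is enough for uniqueness, because the Fresnel ellipses of a fixed transmitter are half-planes in suitable coordinates. Each unit sees edges only within an angle of order $\sqrt\eta$, so stability takes $\Theta(\eta^{-1/2})$ units. With that many well-placed units, infrastructure measurements attain the same minimax rate as V2V measurements.

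The results concern the continuous model with a known window. We have not tracked how the constants in the error bounds depend on $\eta$. The exact constant in the threshold remains open, as does uniqueness for windows that vanish to infinite order at the rim.
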